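# On the Role of Depth in the Cost of Random Initialization in the Neural Tangent Kernel Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of random initialization in the neural tangent kernel (NTK) theory depends on depth. Chen, Li and Lin showed that a wide ReLU network of fixed depth with standard initialization has generalization error $\Omega(n^{-3/(d+3)})$ on $\mathbb S^d$, however smooth the target is. We find the exact order of the error for every sample size $n$ and every number $L\ge2$ of hidden layers. For $d\ge3$, Sobolev smoothness $s>d/2$ and $L\le\sqrt n$, the optimally stopped infinitely wide network has error of order

$$n^{-\frac{2s}{2s+d}}+\min\Big\{L^{\frac d{d+3}}\,n^{-\frac3{d+3}},\;L^{-2}\Big\}.$$

The second term is the cost of the initial output. It rises to $n^{-2/(d+2)}$ at depth $n^{1/(d+2)}$ and then falls. Much deeper networks underfit, at a rate that we also determine. Consequently, standard initialization is minimax optimal for all $s>d/2$ if and only if $L=n^{1/2+o(1)}$. The known lower bound can thus be raised by a power of $n$, or removed, by changing only the number of layers.

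## 1 Introduction

Neural networks are trained from random weights, so a theory of their generalization has to account for the random function they start from. The NTK theory [12] makes this possible. As the width grows, the initial output becomes a Gaussian process and training becomes a kernel gradient flow started from that process.

Many statistical analyses cancel the initial output by a mirrored initialization, under which early-stopped wide networks attain minimax rates [14]. Chen, Li and Lin [6] showed that this cancellation matters. The Gaussian process has Sobolev smoothness only up to $3/2$, and the flow must learn it from noisy data in order to remove it. Standard initialization therefore limits the error to the order $n^{-3/(d+3)}$. They read this as a reason to prefer mirrored initialization and as a shortcoming of the NTK theory.

Depth appears to offer no way out. The smoothness of the process and the reproducing kernel Hilbert space (RKHS) of the NTK are the same at every depth $L\ge2$ [2, 7], and the normalized NTK degenerates as $L\to\infty$ [11]. However, the first fact hides constants that depend on $L$, and the second does not let the sample grow with $L$. This leaves the following question:

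> *How much does standard initialization cost at depth $L$, and is there a depth at which the cost is negligible?*

### 1.1 Our contribution

- *The exact error at every depth.* We prove upper and lower bounds that match up to constants, for all $n\ge1$ and $L\ge2$. As the depth grows, the error rises, falls to the minimax rate, stays there, and rises again (Corollary 4.6).

- *A stronger lower bound.* At depth $n^{1/(d+2)}$ the bound of [6] improves to $n^{-2/(d+2)}$, and no depth up to $\sqrt n$ gives a larger order. Our bound holds for every target and design, with high probability simultaneously at all times. It also holds for any training rule whose correction to the initial output depends only on the initial residuals (Theorem 4.4).

- *A standardly initialized network with minimax error.* With $\sqrt n$ layers, the architecture, initialization and algorithm of [6] attain $n^{-2s/(2s+d)}$ for every $s>d/2$. No other power of $n$ has this property.

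### 1.2 Related works

Zhang et al. [20] identified the error caused by a non-zero initial output. The closest work to ours is [6], which found its rate at fixed depth. Optimal rates for deep ReLU networks under source and capacity conditions are proved in [14] and, at polynomial width, in [21].

The contraction of angles with depth and its effect on the NTK are studied in [5, 11, 18]. Di Lillo et al. [8] proved that the ReLU Gaussian process becomes constant in $L^2$ as $L\to\infty$, while its gradient does not vanish. Theorem 4.1 refines this to a two-sided estimate of each eigenvalue. We know of no earlier sharp bound on the cost of initialization at growing depth.

Several of our tools are borrowed. The passage from Taylor coefficients to eigenvalues follows [1, 15], and the contour integral for the flow follows [13]. Lemma D.1 is a small-ball form of the Bayes error bounds for Gaussian process regression [17]. The underfitting at very large depth reflects the known fact that a narrow peak in a kernel acts as a ridge penalty [9].

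## 2 Preliminaries

### 2.1 Model and notations

Fix $d\ge3$, $s>d/2$ and $\sigma>0$. We observe

$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$

Unless stated otherwise, the $x_i$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs.

**Notations.** We write $X=(x_i)$, $Y=(y_i)$ and $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure, and $\|g\|_n=\|g(X)\|_n$. For operators, $\|\cdot\|$ is the operator norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\sigma$. **They never depend on $n$ or $L$.**

Let $P_k$ be the projection onto the spherical harmonics of degree $k$. This space has dimension $N_k\asymp(1+k)^{d-1}$, and any orthonormal basis of it satisfies the addition formula

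$$\sum_{l=1}^{N_k}\omega_{k,l}(x)^2=N_k. \tag{1}$$

The Sobolev ball is $\mathcal B_s=\{f:\sum_k(1+k)^{2s}\|P_kf\|^2\le1\}$. Its elements are continuous and uniformly bounded.

### 2.2 Reproducing kernel Hilbert space

Let $K(x^\top x')$ be a continuous positive definite kernel with eigenvalue $\mu_k>0$ in degree $k$. Its RKHS $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=\sum_k\mu_k^{-1}\|P_kg\|^2$. Write $K_x$ for the kernel centered at $x$, and define on $\mathcal H$

$$T=\mathbf E[K_x\otimes K_x]=\sum_k\mu_kP_k,\qquad \hat T=\frac1n\sum_iK_{x_i}\otimes K_{x_i}.$$

Then $\langle g,Tg\rangle_{\mathcal H}=\|g\|^2$ and $\langle g,\hat Tg\rangle_{\mathcal H}=\|g\|_n^2$.

### 2.3 Kernel gradient flow

Put $G=K(X,X)/n$ and $\varphi_t(x)=\int_0^te^{-\tau x}\,d\tau$. The flow $\dot f_t=-n^{-1}K(\cdot,X)(f_t(X)-Y)$ has the solution

$$f_t=f_0+S_t(Y-f_0(X)),\qquad S_tv=\frac1nK(\cdot,X)\varphi_t(G)v=\varphi_t(\hat T)\frac1n\sum_iv_iK_{x_i}. \tag{2}$$

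We abbreviate $S_t(g(X))$ to $S_tg$. For $g\in\mathcal H$ we have $g-S_tg=e^{-t\hat T}g$.

## 3 Network and Neural Tangent Kernel

### 3.1 Network settings

We use the network for which [6] proves its lower bound. It has $L\ge2$ hidden layers of width $m$:

$$z^{(0)}=x,\qquad z^{(l)}=\sqrt{2/m}\;\mathrm{ReLU}\big(W^{(l-1)}z^{(l-1)}\big),\qquad f^{\rm NN}(x)=W^{(L)}z^{(L)}.$$

Under *standard initialization* all weights are independent $\mathcal N(0,1)$ variables. All layers are trained by gradient flow on the loss $\frac1{2n}\sum_i(f^{\rm NN}(x_i)-y_i)^2$.

### 3.2 Network at initialization

Define

$$\kappa(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{\pi},\qquad R_0(u)=u,\qquad R_L=\kappa\circ R_{L-1}.$$

As $m\to\infty$, the initial output converges in law to a continuous centered Gaussian process $f^{\rm GP}$ with covariance $R_L(x^\top x')$ [10]. Its variance is $R_L(1)=1$ at every depth. Let $\nu_k$ be the eigenvalue of $R_L$ in degree $k$. The harmonic coefficients of $f^{\rm GP}$ are independent, with variance $\nu_k$ in degree $k$.

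### 3.3 The kernel regime

The NTK of the network is

$$K_L=\sum_{r=0}^LR_r\prod_{j=r}^{L-1}\kappa'(R_j),\qquad K_L(1)=L+1.$$

From now on $K=K_L$. We write $f_t$ for the flow (2) with $f_0=f^{\rm GP}$ independent of the data, and $\tilde f_t$ for the flow started from zero. The latter describes mirrored initialization.

All our theorems concern these infinite-width flows. For fixed data and depth, the network and the flow can be coupled so that $\sup_{t\ge0}\|f_t^{\rm NN}-f_t\|_\infty\to0$ in probability as $m\to\infty$ [6, Proposition 3.3 and the remark closing Appendix E]. Bounds in probability therefore pass to sufficiently wide networks, as in [6].

We need the eigenvalues of the NTK with their dependence on depth.

**Lemma 3.1.** *We have $K_L(0)\asymp L$, $\;0\le\mu_0-K_L(0)\lesssim1$, and*

$$\mu_k\asymp k^{1-d}\frac{L^2}{(k+L)^2}\qquad(k\ge1).$$

The proof is in Appendix A.

## 4 Impact of Depth

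### 4.1 Spectrum of the Gaussian process

**Theorem 4.1 (Spectrum of the initial output).** *For all $L\ge2$ and $k\ge1$,*

$$\nu_k\asymp k^{1-d}\frac{L}{(k+L)^4},\qquad\text{and hence}\qquad \mathbf E\|P_kf^{\rm GP}\|^2\asymp\frac L{(k+L)^4}.$$

The proof is in Appendix A. The theorem shows two opposing effects of depth. The tail of the spectrum grows in proportion to $L$, but the whole non-constant part of the process has variance only of order $L^{-2}$.

Informally, a flow that fits the degrees up to $q$ pays $q^d/n$ for the noise and leaves $L(q+L)^{-3}$ of the initial output in place. At small depth it is best to take $q$ beyond $L$. At large depth it is best to leave the fluctuation alone. This balance gives the second of the following three rates:

$$\mathsf M=n^{-\frac{2s}{2s+d}},\qquad \mathsf I=\min\Big\{L^{\frac d{d+3}}n^{-\frac3{d+3}},L^{-2}\Big\},\qquad \mathsf U=\min\Big\{1,\frac Ln\Big\}^{\min\{2,\frac{2s}{d-1}\}}.$$

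They are the minimax rate, the cost of initialization, and the cost of underfitting.

### 4.2 Upper bound

**Theorem 4.2 (Generalization error upper bound).** *For all $n\ge1$ and $L\ge2$,*

$$\inf_{t\ge0}\sup_{f^*\in\mathcal B_s}\mathbf E\|f_t-f^*\|^2\lesssim\mathsf M+\mathsf I+\mathsf U,\qquad \inf_{t\ge0}\sup_{f^*\in\mathcal B_s}\mathbf E\|\tilde f_t-f^*\|^2\lesssim\mathsf M+\mathsf U.$$

Appendix B gives the proof and the stopping times. For $L\asymp\sqrt n$ one can stop at $t\asymp n^{(d-1)/(2s+d)}$. The usual bound through the effective dimension $\operatorname{tr}T(T+1/t)^{-1}$ is too weak here, since it overestimates the variance by a factor $L/q$ when $q<L$.

The decay of the cost at large depth does not rely on uniform inputs.

**Proposition 4.3 (Other input distributions).** *Let the inputs have a law $\rho$ on $\mathbb S^d$ with bounded density, let $f^*$ be continuous, and let $n\ge2$. There are $c,C>0$, depending only on $d$ and the density bound, such that for $1\le t\le cn/(L\log n)$,*

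$$0\le\mathbf E\|f_t-f^*\|_{L^2(\rho)}^2-\mathbf E\|\tilde f_t-f^*\|_{L^2(\rho)}^2\le CL^{-2}.$$

The proof is in Appendix C.

### 4.3 Lower bound

Call an estimator *residual-driven* if it has the form

$$\hat f=f^{\rm GP}+\Psi\big(Y-f^{\rm GP}(X)\big)$$

for a measurable map $\Psi:\mathbb R^n\to L^2$. The map may depend on $X$, on $L$, on independent randomness, and even on $f^*$. For the linearized network with square loss, this class includes stochastic gradient descent, momentum, layerwise learning rates, and penalties on the distance from the initial weights.

**Theorem 4.4 (Cost of initialization).** *Fix any points $x_1,\dots,x_n\in\mathbb S^d$, any continuous $f^*$ and any $L\ge2$.*

1. *Every residual-driven estimator satisfies $\|\hat f-f^*\|^2\ge c\,\mathsf I$ with probability at least $1-\exp(-cn^{d/(d+3)})$.*
2. *With probability at least $1-C\exp(-cn^{d/(d+3)})$,*
$$\inf_{t\ge0}\|f_t-f^*\|^2\ge c\,\mathsf I.$$

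Theorem 4.4 of [6] bounds the error averaged over the noise, at a prescribed time and a fixed depth. Part 2 bounds the realized error, even when the stopping time is chosen with knowledge of the test error.

**Theorem 4.5 (Generalization error lower bound).** *Both inequalities in Theorem 4.2 also hold with $\gtrsim$ in place of $\lesssim$.*

Both theorems are proved in Appendix D. By the linearity of (2), Theorems 4.2 and 4.5 remain true for any independent centered noise of variance $\sigma^2$.

### 4.4 The optimal depth

**Corollary 4.6.** *Put $L_-=n^{\frac s{2s+d}}$ and $L_+=n^{1-\frac{\max\{s,d-1\}}{2s+d}}$. Under standard initialization, $\inf_t\sup_{f^*\in\mathcal B_s}\mathbf E\|f_t-f^*\|^2$ has the following order.*

| Depth | Error |
|---|---|
| $2\le L\le n^{1/(d+2)}$ | $L^{d/(d+3)}\,n^{-3/(d+3)}$ |
| $n^{1/(d+2)}\le L\le L_-$ | $L^{-2}$ |
| $L_-\le L\le L_+$ | $n^{-2s/(2s+d)}$ |
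| $L_+\le L\le n$ | $(L/n)^{\min\{2,\,2s/(d-1)\}}$ |
| $L\ge n$ | $1$ |

*A sequence of depths $L_n$ attains the minimax rate for every $s>d/2$ if and only if $L_n=n^{1/2+o(1)}$.*

*Proof.* Since $s>d/2\ge3/2$, we have $n^{1/(d+2)}\le L_-\le\sqrt n\le L_+$, with strictly increasing exponents. We also have $\mathsf M=o(n^{-3/(d+3)})$. Comparing $\mathsf M$, $\mathsf I$ and $\mathsf U$ gives the table. In particular, the error is $O(\mathsf M)$ exactly when $L_-\lesssim L\lesssim L_+$. Every sequence $n^{1/2+o(1)}$ satisfies this for each $s$. Conversely, the exponents of $L_-$ and $L_+$ both tend to $1/2$ as $s\to\infty$. ∎

## 5 Discussion

The rate $n^{-3/(d+3)}$ describes the shallow end of a non-monotone curve. Adding layers makes the initialization more costly up to depth $n^{1/(d+2)}$. The error returns to its fixed-depth order at depth $n^{3/(2d+6)}$, and from depth $L_-$ onward standard and mirrored initialization have the same rate. The obstruction found in [6] can therefore be overcome inside the NTK theory, without feature learning.

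As in [6], the width tends to infinity first, and we give no quantitative bound on the width required. The stopping time depends on $s$. We do not treat $d\le2$, where our variance bound $q^d/n$ no longer follows. Whether the same curve appears at widths comparable to the depth remains open.

## A Proof of Lemma 3.1 and Theorem 4.1

We have $\kappa(0)=1/\pi$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$. Hence $\kappa$, $R_L$ and $K_L$ have nonnegative Taylor coefficients. We estimate a derivative of each kernel, deduce bounds on its coefficients, and convert these into eigenvalues.

### A.1 Derivatives of the kernels

Let $u=\cos\theta$ with $0<\theta\le\pi/2$, and put $\theta_j=\arccos R_j(u)$. We first derive the angle estimates we need; sharper versions appear in [5, 18].

The identity $\kappa(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ gives $0<\theta_1<\theta$ and $\theta_1=\theta-\theta^2/(3\pi)+O(\theta^3)$. Also $\kappa'(\cos\theta)=1-\theta/\pi$. By these expansions and continuity, on all of $(0,\pi/2]$,

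$$\theta-\theta_1\asymp\theta^2,\qquad\frac1{\theta_1}-\frac1\theta\asymp1,\qquad\Big|\log\kappa'(\cos\theta)-3\log\frac{\theta_1}\theta\Big|\lesssim\theta^2.$$

Sum these relations along the orbit, and use $R_j'=\prod_{i<j}\kappa'(R_i)$. For $j\ge0$ and $r<L$ we get

$$\theta_j\asymp\frac\theta{1+j\theta},\qquad\sum_{i=r}^{L-1}\theta_i^2\asymp\theta_r-\theta_L\asymp(L-r)\theta_r\theta_L,\qquad R_j'(u)\asymp\frac{\theta_j^3}{\theta^3}. \tag{3}$$

Since $\kappa''(\cos\theta)=1/(\pi\sin\theta)$, the logarithmic derivative of $\kappa'(R_j)$ is

$$b_j:=\frac{\kappa''(R_j)}{\kappa'(R_j)}R_j'\asymp\frac{\theta_j^2}{\theta^3}.$$

Therefore, for every $L\ge1$,

$$R_L''=R_L'\sum_{j<L}b_j\asymp\frac{L\theta_L^4}{\theta^5}\asymp\frac L{\theta(1+L\theta)^4}. \tag{4}$$

Differentiating $K_L=\sum_rR_rR_L'/R_r'$ gives

$$K_L'=(L+1)R_L'+\sum_{r<L}R_r\frac{R_L'}{R_r'}\sum_{j=r}^{L-1}b_j.$$

Suppose $u\ge1/3$, so that $R_r\asymp1$. By (3), the second term is of order

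$$\theta_L^4\theta^{-3}\sum_{r<L}(L-r)\theta_r^{-2}\asymp L^2\theta_L^2\theta^{-3}.$$

Here we used that $\theta_r\ge\theta_L$ for all $r<L$, and that $\theta_r\asymp\theta_L$ for $r\ge\lfloor L/2\rfloor$. The first term is of no larger order. Thus

$$K_L'\asymp\frac{L^2}{\theta(1+L\theta)^2}\qquad(L\ge1,\ u\ge1/3). \tag{5}$$

Finally take $u=0$ in (3). This gives $R_L'(0)\asymp L^{-3}$. It also shows that each term of $K_L(0)$ with $r\ge L/2$ is of order one. As $K_L(0)\le L+1$, we obtain $K_L(0)\asymp L$.

### A.2 Taylor coefficients

We treat both kernels at once. Set $(\ell,F_L)=(1,K_L')$ or $(2,R_L'')$, and define for $J\ge1$

$$\Phi(J)=L^{3-\ell}\sqrt J\,\big(1+L/\sqrt J\big)^{-2\ell}.$$

For $M\ge1$,

$$M^{1/2}\Phi(J)\le\Phi(MJ)\le M^{\ell+1/2}\Phi(J). \tag{6}$$

The point $u=e^{-1/J}$ has $\theta\asymp\theta_1\asymp J^{-1/2}$. Since $L\ge2$, (4) and (5) show that both $F_L$ and $F_{L-1}\circ\kappa$ are of order $\Phi(J)$ there.

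We now use a standard Tauberian argument (compare [3, §2.10]). Let $\sum a_ju^j$ be either of these two series. Evaluating at $e^{-1/J}$ gives $\sum_{j\le J}a_j\lesssim\Phi(J)$. Next evaluate at $e^{-1/(MJ)}$, where the series is of order $\Phi(MJ)$.

- The terms with $j\le J$ contribute $\lesssim\Phi(J)\le M^{-1/2}\Phi(MJ)$.
- The terms with $j>M^2J$ contribute at most $e^{-M/2}\sum_ja_je^{-j/(2MJ)}\lesssim e^{-M/2}\Phi(MJ)$.

For a large constant $M$, it follows that

$$\sum_{J<j\le M^2J}a_j\gtrsim\Phi(J). \tag{7}$$

We need (7) for each parity separately. We have $R_L=R_{L-1}\circ\kappa$ and $K_L=uR_L'+K_{L-1}\circ\kappa$. Moreover, $\kappa'$ dominates $(1+u)/\pi$ coefficientwise. By the chain rule, $F_L$ dominates $\pi^{-2}(1+u)\,F_{L-1}\circ\kappa$ coefficientwise. The factor $1+u$ places each coefficient of $F_{L-1}\circ\kappa$ at an even and at an odd index.

Write the kernel itself as $\sum c_ju^j$. The coefficient of $u^{j-\ell}$ in $F_L$ is of order $j^\ell c_j$. For $R_L$ we also have $c_1\asymp L^{-3}\asymp\Phi(1)$. We conclude that, for any integer $k$,

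$$\sum_{1\le j\le J}j^\ell c_j\lesssim\Phi(J),\qquad\sum_{\substack{J<j\le M^2J+3\\ j\equiv k\ (\mathrm{mod}\ 2)}}j^\ell c_j\gtrsim\Phi(J). \tag{8}$$

### A.3 Eigenvalues

The eigenvalue of $(x^\top x')^j$ in degree $k$ vanishes unless $j-k$ is even and nonnegative. In that case it equals [1]

$$m_{j,k}=\frac{\Gamma(\frac{d+1}2)\,j!}{2^j\,(\frac{j-k}2)!\;\Gamma(\frac{j+k+d+1}2)}\asymp j^{-\frac{d-1}2}\,2^{-j}\binom j{(j+k)/2}\qquad(j\ge1).$$

The usual binomial estimates give $m_{j,k}\lesssim j^{-d/2}e^{-ck^2/j}$. They also give $m_{j,k}\gtrsim j^{-d/2}$ when $j\ge k^2$ and $j-k$ is even.

Let $k\ge1$. Apply (8) with $J=k^2$ for the lower bound, and on dyadic blocks for the upper bound:

$$k^{-2\ell-d}\Phi(k^2)\lesssim\sum_{j\ge1}c_jm_{j,k}\lesssim\sum_{J=1,2,4,\dots}J^{-\ell-d/2}\Phi(J)e^{-ck^2/J}\lesssim k^{-2\ell-d}\Phi(k^2).$$

In the last step, the terms with $J\ge k^2$ decay like $(J/k^2)^{(1-d)/2}$ by (6). The others are summed using $\Phi(J)\le\Phi(k^2)$ and the exponential factor. Substituting $\Phi$ gives the stated orders of $\mu_k$ and $\nu_k$.

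For $k=0$ and $\ell=1$, the same dyadic sum gives $0\le\mu_0-K_L(0)\lesssim\Phi(1)\asymp1$. ∎

## B Proof of Theorem 4.2

Let $c_0\in(0,1)$ be a small constant, fixed below. If $n$ is bounded or $L>c_0n$, the claimed bounds are of order one and $t=0$ suffices. We therefore assume that $n$ is large and $L\le c_0n$.

We will choose a real cutoff $q$ with

$$1\le q\le n^{1/(d+2)},\qquad Lq^{d-1}\le n, \tag{9}$$

and stop at

$$t=1/\lambda=q^{d-1}(1+q/L)^2\le4n.$$

Lemma 3.1 gives

$$t\mu_k\gtrsim\Big(\frac q{1+k}\Big)^{d-1}\quad(k\le q),\qquad t\mu_k\lesssim\Big(\frac qk\Big)^{d-1}\quad(k>q). \tag{10}$$

Put $T_\lambda=T+\lambda$, $\hat T_\lambda=\hat T+\lambda$, $\Pi=TT_\lambda^{-1}$ and $\mathcal N_j=\operatorname{tr}\Pi^j$. Using $d\ge3$ and $\sum_{k>q}N_k\mu_k\lesssim L^2/(q+L)$, we find

$$\mathcal N_2\lesssim q^d,\qquad\mathcal N_1\lesssim q^d+Lq^{d-1}\lesssim n. \tag{11}$$

Define $\psi_i=T_\lambda^{-1/2}K_{x_i}$ and $\phi_i=\Pi^{1/2}\psi_i$. Then $\mathbf E[\psi_i\otimes\psi_i]=\Pi$. By (1), $\|\psi_i\|_{\mathcal H}^2=\mathcal N_1$ and $\|\phi_i\|_{\mathcal H}^2=\mathcal N_2$. Finally set

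$$B=T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2}=\frac1n\sum_i\psi_i\otimes\psi_i-\Pi,\qquad A=\Pi^{1/2}B.$$

Working with $A$ instead of $B$ lets us avoid logarithmic losses when $\mathcal N_1$ is of order $n$.

### B.1 Concentration

**Lemma B.1.** *Assume (9). Each of the following holds with probability at least $1-n^{-3}$.*

1. *If $q^d\le\sqrt n$, then $\|A\|^2\le C\big(Lq^{d-1}/n+\sqrt{q^d/n}\big)$, where $C$ depends only on $d$.*
2. *If $L\le q$, then $\|A\|\le1/4$.*

*Proof.* For part 1, let $\xi_i$ be independent random signs and put $\tilde A=n^{-1}\sum_i\xi_i\phi_i\otimes\psi_i$. Symmetrization gives $\mathbf E\|A\|^2\le4\mathbf E\|\tilde A\tilde A^*\|$, and

$$\tilde A\tilde A^*=\frac{\mathcal N_1}n\cdot\frac1n\sum_i\phi_i\otimes\phi_i+\frac1{n^2}\sum_{i\ne j}\xi_i\xi_j\langle\psi_i,\psi_j\rangle_{\mathcal H}\,\phi_i\otimes\phi_j.$$

The average in the first term has mean $\Pi^2\preceq I$ and Hilbert–Schmidt variance at most $\mathcal N_2^2/n\lesssim1$. Since $\mathbf E\langle\psi_1,\psi_2\rangle_{\mathcal H}^2=\mathcal N_2$, the second term has mean squared Hilbert–Schmidt norm at most $2\mathcal N_2^3/n^2$. Hence

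$$\mathbf E\|A\|^2\lesssim\frac{\mathcal N_1+\mathcal N_2^{3/2}}n\lesssim\frac{Lq^{d-1}}n+\sqrt{\frac{q^d}n}.$$

Apply Lemma E.2 with $b=2\sqrt{\mathcal N_1\mathcal N_2}$, $v=\mathcal N_2$ and $x=3\log n$. The square of the deviation term is $\lesssim(\log n)^2q^d/n\lesssim\sqrt{q^d/n}$.

For part 2, note that $\mathcal N_1\lesssim n^{d/(d+2)}$, $\|\Pi\|\asymp1$ and $\|A\|\le\|B\|$. Apply Lemma E.1 to $B$ with $b=\mathcal N_1$ and $V=\mathcal N_1\Pi$. ∎

### B.2 The error on the good event

**Lemma B.2.** *Let $\mathcal E=\{\|A\|\le\eta\}$ with $\eta\le1/4$. Let $h$ be a fixed continuous function and $p=\sum_{k\le q}P_kh$. Then*

$$\mathbf E\big[\mathbf 1_{\mathcal E}\|h-S_th-S_t\epsilon\|^2\big]\lesssim\|h-p\|^2+\|e^{-tT}p\|^2+\frac{\mathcal N_2}n+\frac{\mathcal N_2+\eta^2\mathcal N_1}n\,\|\lambda T_\lambda^{-1}p\|^2.$$

*Proof.* **Comparison of operators.** The operator $B$ is compact and self-adjoint, and $B\succeq-\Pi$. If $Bg=-\beta g$ with $\beta>0$ and $\|g\|_{\mathcal H}=1$, then

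$$\beta\le\|\Pi^{1/2}g\|_{\mathcal H}^2=\beta^{-2}\|Ag\|_{\mathcal H}^2.$$

On $\mathcal E$ this gives $\beta\le\eta^{2/3}<1/2$, and therefore

$$T_\lambda\preceq2\hat T_\lambda. \tag{12}$$

**High degrees.** For $x\ge0$ we have $x(x+\lambda)\varphi_t(x)^2\le2$. Thus, for every design and every $v\in\mathbb R^n$,

$$\|S_tv\|_n^2+\lambda\|S_tv\|_{\mathcal H}^2=\langle v,G(G+\lambda)\varphi_t(G)^2v\rangle_n\le2\|v\|_n^2. \tag{13}$$

With (12), this gives $\|S_tv\|\le2\|v\|_n$ on $\mathcal E$. Since $\mathbf E\|h-p\|_n^2=\|h-p\|^2$, the function $h-p$ contributes $\lesssim\|h-p\|^2$.

**Noise.** Put $Q=\hat T\varphi_t(\hat T)^2$, so that $\mathbf E_\epsilon\|S_t\epsilon\|^2=\sigma^2n^{-1}\operatorname{tr}(TQ)$. On $\mathcal E$ we have $Q\preceq2\hat T_\lambda^{-1}\preceq4T_\lambda^{-1}$. We also have $Q\preceq t^2\hat T$, and $\operatorname{tr}(P_k\hat T)=N_k\mu_k$ by (1). Using the better bound in each degree,

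$$\operatorname{tr}(TQ)\le\sum_kN_k\min\{4,t^2\mu_k^2\}\lesssim\mathcal N_2.$$

**Low degrees.** It remains to compare $p-S_tp=e^{-t\hat T}p$ with $e^{-tT}p$. Let $\Gamma$ consist of the two rays $-\lambda+re^{\pm i\pi/4}$, $r\ge0$, oriented positively around $[0,\infty)$. For $x\ge0$ and $z\in\Gamma$,

$$e^{-tx}=\frac1{2\pi i}\int_\Gamma\frac{e^{-tz}}{z-x}\,dz,\qquad|z-x|\ge\frac{x+\lambda}{\sqrt2},\qquad\int_\Gamma|e^{-tz}|\,|dz|\lesssim\lambda.$$

On the complexification of $\mathcal H$, put $U=(z-T)^{-1}$, $\hat U=(z-\hat T)^{-1}$, $\Delta=\hat T-T$ and $\zeta=T_\lambda^{-1/2}\Delta Up$. The identity $\hat U-U=U\Delta U+U\Delta\hat U\Delta U$ becomes

$$T^{1/2}(\hat U-U)p=UT_\lambda\Big[\Pi^{1/2}\zeta+A\big(T_\lambda^{1/2}\hat UT_\lambda^{1/2}\big)\zeta\Big].$$

Here $\|UT_\lambda\|\le\sqrt2$. On $\mathcal E$, (12) gives $\|T_\lambda^{1/2}\hat UT_\lambda^{1/2}\|\le2\sqrt2$.

The vector $\zeta$ is the centered average of the independent vectors $(Up)(x_i)\psi_i$. Hence

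$$\mathbf E\|\zeta\|_{\mathcal H}^2\le\frac{\mathcal N_1}n\|Up\|^2,\qquad\mathbf E\|\Pi^{1/2}\zeta\|_{\mathcal H}^2\le\frac{\mathcal N_2}n\|Up\|^2.$$

Since $\|Up\|\le\sqrt2\|T_\lambda^{-1}p\|$, we obtain, uniformly in $z\in\Gamma$,

$$\mathbf E\big[\mathbf 1_{\mathcal E}\|(\hat U-U)p\|^2\big]\lesssim\frac{\mathcal N_2+\eta^2\mathcal N_1}n\|T_\lambda^{-1}p\|^2.$$

Integrating over $\Gamma$ with Minkowski's inequality completes the proof. ∎

### B.3 Choice of the stopping time

Take $h=f^*-f^{\rm GP}$, so that $f^*-f_t=h-S_th-S_t\epsilon$. We apply Lemma B.2 conditionally on $f^{\rm GP}$, and then use $\mathbf E\|P_kh\|^2=\|P_kf^*\|^2+N_k\nu_k$.

By (10), for $k\le q$,

$$e^{-2t\mu_k}\lesssim\Big(\frac{1+k}q\Big)^{2s},\qquad e^{-2t\mu_k}\le(1+t\mu_k)^{-2}\lesssim\Big(\frac{1+k}q\Big)^{2(d-1)}.$$

These bounds handle $f^*$ and the constant part of $f^{\rm GP}$, which has variance $\nu_0\le1$. For the remaining part we use $2(d-1)\ge4$ and Theorem 4.1:

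$$\sum_{1\le k\le q}\frac{k^4}{q^4}\,\frac L{(k+L)^4}+\sum_{k>q}\frac L{(k+L)^4}\lesssim\frac L{(q+L)^3}.$$

Consequently,

$$\mathbf E\big[\|h-p\|^2+\|e^{-tT}p\|^2\big]\lesssim q^{-2s}+\frac L{(q+L)^3},$$

$$\mathbf E\|\lambda T_\lambda^{-1}p\|^2\lesssim q^{-2s}+q^{-2(d-1)}+\frac L{(q+L)^3}.$$

For every design, (13) gives

$$\|S_tv\|_\infty^2\le(L+1)\|S_tv\|_{\mathcal H}^2\le2(L+1)t\,\|v\|_n^2. \tag{14}$$

The risk conditional on $X$ is thus always $\lesssim n^2$. If $\mathbf P(\mathcal E^c)\le n^{-3}$, the event $\mathcal E^c$ contributes $\lesssim1/n$. Combining these estimates with (11),

$$\mathbf E\|f_t-f^*\|^2\lesssim q^{-2s}+\frac{q^d}n+\frac L{(q+L)^3}+\eta^2\frac{Lq^{1-d}}n. \tag{15}$$

For $\tilde f_t$ the third term is absent. We use two choices of $q$.

**First choice.** Let $q=\min\{n^{1/(2s+d)},(c_0n/L)^{1/(d-1)}\}$. Then (9) holds and $q^d\le\sqrt n$. Let $\eta^2$ be the bound in Lemma B.1(1). It is at most $C(c_0+n^{-1/4})\le1/16$ when $c_0$ is small and $n$ is large. The last term of (15) is

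$$\lesssim\Big(\frac Ln\Big)^2+\frac Ln\sqrt{\frac{q^d}n}\lesssim\Big(\frac Ln\Big)^2+\frac{q^d}n.$$

Also $q^d/n\le\mathsf M$ and $q^{-2s}\lesssim\mathsf M+(L/n)^{2s/(d-1)}$. The error is therefore $\lesssim\mathsf M+\mathsf U+L^{-2}$ for $f_t$, and $\lesssim\mathsf M+\mathsf U$ for $\tilde f_t$. This proves the claim for $\tilde f_t$, and for $f_t$ when $L\ge n^{1/(d+2)}$.

**Second choice.** If $L\le n^{1/(d+2)}$, let $q=(Ln)^{1/(d+3)}$. Then $L\le q\le n^{1/(d+2)}$, so (9) holds and Lemma B.1(2) allows $\eta=1/4$. We have $q^{-2s}\le\mathsf M$ because $2s>3$. Each other term of (15) is at most $q^d/n=Lq^{-3}=\mathsf I$. ∎

## C Proof of Proposition 4.3

Since $f^{\rm GP}$ is centered and independent of the data, the difference of the two risks equals $\mathbf E\|f^{\rm GP}-S_tf^{\rm GP}\|_{L^2(\rho)}^2$.

Put $\lambda=1/t\le1$, and define $T$, $\Pi$, $\psi_i$ and $B$ as before, now with $x\sim\rho$. We have $\|\psi_i\|_{\mathcal H}^2\le b:=(L+1)t$ and $\operatorname{tr}\Pi\le b$. The kernel $K^\circ=K_L-K_L(0)$ is positive semidefinite, so $\|T\|\ge K_L(0)$ and $\|\Pi\|\asymp1$. For small $c$, Lemma E.1 with $V=b\Pi$ shows that (12) holds with probability at least $1-n^{-3}$. By (14), the exceptional event contributes $\lesssim n^{-2}\lesssim L^{-2}$.

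Write $f^{\rm GP}=Z+f^\circ$, where $Z=P_0f^{\rm GP}$ is a constant with $\mathbf EZ^2\le1$. By Theorem 4.1 and (1), $\mathbf Ef^\circ(x)^2\lesssim L^{-2}$ for every $x$. By (12) and (13), the function $f^\circ$ contributes $\lesssim L^{-2}$.

It remains to bound $1-S_t1=e^{-t\hat T}1$. Put $g=n^{-1}\sum_iK^\circ_{x_i}$. Then $\hat T1=K_L(0)+g$, so

$$K_L(0)\,e^{-t\hat T}1=\hat Te^{-t\hat T}1-e^{-t\hat T}g.$$

Both operators on the right are contractions for the norm $\langle\cdot,\hat T_\lambda\,\cdot\rangle_{\mathcal H}^{1/2}$. Thus (12) and Lemma 3.1 give

$$L^2\|e^{-t\hat T}1\|_{L^2(\rho)}^2\lesssim1+\|g\|_n^2+\|g\|_{\mathcal H}^2.$$

Since $K^\circ\preceq K_L$, we have $\|g\|_{\mathcal H}^2\le n^{-1}\sum_ig(x_i)\le\|g\|_n$. Finally, the density bound and Lemma 3.1 give

$$\mathbf E\|g\|_n^2\lesssim\Big(\frac Ln\Big)^2+\mathbf EK^\circ(x_1^\top x_2)^2\lesssim1+\sum_{k\ge1}N_k\mu_k^2\lesssim1.\qquad∎$$

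## D Proof of Theorems 4.4 and 4.5

### D.1 A small-ball estimate

For an integer $q\ge1$, let $\omega_1,\dots,\omega_D$ be an orthonormal basis of harmonics spanning the degrees in $[q,2q)$. Thus $D\asymp q^d$.

**Lemma D.1.** *Fix any design. Let $h=\sum_ja_j\omega_j+h'$, where $h'$ is a random continuous function orthogonal to the $\omega_j$. Suppose that $a_1,\dots,a_D,h',\epsilon$ are independent, and that each $a_j$ is Gaussian with variance at least $\tau$, where $0<\tau\le1/n$. Put*

$$v=h(X)+\epsilon,\qquad r^2=\frac{D\tau}{4e^3(1+\sigma^{-2})}.$$

*Then the conditional law of $a=(a_j)$ given $(h',v)$ assigns mass at most $e^{-D}$ to every ball of radius $2r$.*

*Proof.* Let $\Lambda$ be the covariance of $a$ and let $\Omega=(\omega_j(x_i))_{i,j}$. The conditional law is Gaussian with precision matrix $\Lambda^{-1}+\sigma^{-2}\Omega^\top\Omega$. By (1), $\operatorname{tr}\Omega^\top\Omega=nD$, so the precision has trace at most $D(1+\sigma^{-2})/\tau$.

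By the arithmetic–geometric mean inequality, the conditional density is at most $\big((1+\sigma^{-2})/(2\pi\tau)\big)^{D/2}$. A ball of radius $2r$ has volume at most $(8\pi er^2/D)^{D/2}$. The product is $e^{-D}$. ∎

### D.2 Proof of Theorem 4.4

Take $h=f^*-f^{\rm GP}$, so that $v=Y-f^{\rm GP}(X)$. Let

$$q=\big\lceil\max\{L,(Ln)^{1/(d+3)}\}\big\rceil.$$

By Theorem 4.1, Lemma D.1 applies with $\tau=cLq^{-(d+3)}\le1/n$. This gives $r^2\asymp Lq^{-3}\asymp\mathsf I$ and $D\gtrsim n^{d/(d+3)}$.

**Part 1.** We have $\hat f-f^*=\Psi(v)-h$. Condition on any auxiliary randomness and on $(h',v)$. If $\|\hat f-f^*\|\le2r$, then $a$ lies within $2r$ of the fixed point $(\langle\Psi(v),\omega_j\rangle)_j$. This has probability at most $e^{-D}$.

**Part 2.** Given $v$, consider the curve $\gamma(t)=(\langle S_tv,\omega_j\rangle)_j$ in $\mathbb R^D$. By (2), each coordinate of $\gamma'(t)$ is a linear combination of at most $n$ real exponentials. By Rolle's theorem, it either vanishes identically or has at most $n-1$ zeros. Hence $[0,\infty)$ splits into at most $Dn$ intervals on which every coordinate of $\gamma$ is monotone.

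Let $\mathcal C$ be the cube centered at $\mathbf Ea$ with half-side $M=r+e^{D/2}$. On each interval, the part of the curve inside $\mathcal C$ is connected and has length at most $2MD$. The whole part of the curve inside $\mathcal C$ is therefore covered by $Dn(1+2MD/r)$ balls of radius $r$, which depend only on $v$.

Since $\mathbf E|a-\mathbf Ea|^2\le1$, we have $|a-\mathbf Ea|\le e^{D/2}$ except with probability $e^{-D}$. On that event, $\inf_t\|f_t-f^*\|<r$ forces $a$ to lie within $r$ of a point of the curve in $\mathcal C$. It then lies within $2r$ of one of the centers. Lemma D.1 gives

$$\mathbf P\Big(\inf_t\|f_t-f^*\|<r\Big)\le e^{-D}+Dn\Big(1+\frac{2MD}r\Big)e^{-D}\lesssim e^{-D/4}.$$

The last step uses $n\le q^{d+3}$ and $r^{-2}\lesssim q^3$, both of which are polynomial in $D$. ∎

### D.3 Proof of Theorem 4.5

Fix $t$. The lower bound $\mathsf I$ for $f_t$ follows from Theorem 4.4(1). The next two arguments apply to both $f_t$ and $\tilde f_t$.

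**The term $\mathsf M$.** This is the classical minimax bound, and it also follows from Lemma D.1. Take $q=\lceil n^{1/(2s+d)}\rceil$ and $h=f^*=\sum_ja_j\omega_j$, with independent $a_j\sim\mathcal N(0,\tau)$ and $\tau=cq^{-(2s+d)}$. For small $c$, Markov's inequality gives $\mathbf P(f^*\notin\mathcal B_s)\le1/4$.

Given the initial function, the estimator is a function of $Y=v$. So with probability at least $3/4-e^{-1}$, the target lies in $\mathcal B_s$ and the squared error is at least $4r^2\asymp\mathsf M$.

**The term $\mathsf U$.** Let $C_1\ge1$ be a large constant. If $L\le C_1n^{1/d}$, then $\mathsf U\lesssim n^{-2s/d}+n^{-1}\lesssim\mathsf M$. We may thus assume $L>C_1n^{1/d}$.

Let $\omega$ be a harmonic of degree $k$, with $1\le k\le L$ and $\|\omega\|=1$. Take $f^*=(1+k)^{-s}\omega$. The noise and the initial function are centered, so Jensen's inequality gives

$$\mathbf E\big[\|f_t-f^*\|^2\,\big|\,X\big]\ge(1+k)^{-2s}\big(1-\langle\omega,S_t\omega\rangle\big)^2. \tag{16}$$

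For any $g\in\mathcal H$ with $g(X)=\omega(X)$,

$$\langle\omega,S_t\omega\rangle=\mu_k\langle g(X),\varphi_t(G)g(X)\rangle_n=\mu_k\langle g,(I-e^{-t\hat T})g\rangle_{\mathcal H}\le\mu_k\|g\|_{\mathcal H}^2. \tag{17}$$

We now construct such a $g$ with small norm. Fix a smooth partition of unity on $\mathbb S^d$ with bounded overlap, supports of diameter at most $1/L$, and $j$-th derivatives $O(L^j)$ for $j\le2d$. Let $\chi$ be the sum of the members whose support meets $X$, and put $b=\chi\omega$. Then $b(X)=\omega(X)$.

A given point lies in the support of $\chi$ with probability $\lesssim nL^{-d}$. Also $\|\nabla^j\omega\|\lesssim k^j\le L^j$. Writing $\Delta_{\mathbb S}$ for the spherical Laplacian, the product rule gives

$$\mathbf E|\langle\omega,b\rangle|+\mathbf E\|b\|^2+L^{-4d}\,\mathbf E\|\Delta_{\mathbb S}^db\|^2\lesssim nL^{-d}.$$

By Lemma 3.1, $\mu_l^{-1}\lesssim L^{d-1}\big(1+(l/L)^{4d}\big)$ for all $l\ge0$. Hence $\mathbf E\|b\|_{\mathcal H}^2\lesssim n/L$. For large $C_1$, Markov's inequality shows that with probability at least $1/2$,

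$$\langle\omega,b\rangle\le\tfrac12\qquad\text{and}\qquad\|b\|_{\mathcal H}^2\le C_2n/L.$$

On this event take $g=(1-\beta)\omega+\beta b$, with $\beta=\min\{1,L/(2C_2\mu_kn)\}$. Then

$$\mu_k\|g\|_{\mathcal H}^2=(1-\beta)^2+2\beta(1-\beta)\langle\omega,b\rangle+\beta^2\mu_k\|b\|_{\mathcal H}^2\le1-\frac\beta2.$$

By (16), (17) and $\mu_k\lesssim k^{1-d}$, the risk is

$$\gtrsim k^{-2s}\min\{1,Lk^{d-1}/n\}^2.$$

The choice $k=1$ gives $\min\{1,L/n\}^2$. The choice $k=\lceil(n/L)^{1/(d-1)}\rceil$, which is at most $L$, gives $\min\{1,L/n\}^{2s/(d-1)}$. The larger of the two is $\mathsf U$. ∎

## E Technical Lemmas

Let $Z_1,\dots,Z_n$ be independent, identically distributed, centered Hilbert–Schmidt operators on a separable Hilbert space, with $\|Z_i\|\le b$. Let $\bar Z$ be their average.

**Lemma E.1 (Operator Bernstein inequality; [19, Theorem 7.7.1], with the passage to Hilbert space as in [16]).** *Suppose the $Z_i$ are self-adjoint and $\mathbf EZ_i^2\preceq V$ for a trace-class operator $V$. For $x\ge\sqrt{\|V\|/n}+b/(3n)$,*

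$$\mathbf P(\|\bar Z\|>x)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{nx^2/2}{\|V\|+bx/3}\Big).$$

**Lemma E.2 (Talagrand's inequality, in the form of [4]).** *Suppose $\mathbf E\langle g,Z_ig'\rangle^2\le v$ for all unit vectors $g,g'$. There is an absolute constant $C$ such that, for $x>0$, with probability at least $1-e^{-x}$,*

$$\|\bar Z\|\le2\,\mathbf E\|\bar Z\|+C\Big(\sqrt{\frac{vx}n}+\frac{bx}n\Big).$$
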